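\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}

\title{A Short Proof of Pulse-Based Heading Desynchronization with Rate Constraints in All-to-All Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anglea and Wang proposed a pulse-based controller that spreads the headings of mobile robots evenly while respecting a bound on the turning rate. Their main theorem concerns identical robots in an all-to-all network, with distinct initial headings and with two coupling strengths in $[0,1)$ that are not both zero. Each pulse replaces any unfinished turn by a new one. In this paper, we give a short, self-contained proof of that theorem for every positive rate bound. We measure each heading from its place in an evenly spaced pattern, and observe that a pulse can only move these offsets toward the offset of the sender. This observation replaces the term-by-term analysis of the original proof. It also leads to a stronger conclusion under the same hypotheses: the headings converge exponentially fast to a fixed, evenly spaced configuration.

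Index Terms---heading control, rate constraint, desynchronization, pulse-coupled oscillators, consensus
\end{abstract}

\section{Introduction}

A team of robots that explores or monitors a region often needs its members to face evenly spaced directions. Pulse-coupled oscillators (PCOs), which go back to Peskin \cite{Peskin} and to Mirollo and Strogatz \cite{MS}, offer a way to reach such a desynchronized state with very little communication.

Most results on PCO desynchronization let the phase jump when a pulse arrives \cite{Desync,Pagliari,Ferrante,Gao16,Gao17}. Ferrante and Wang \cite{Ferrante} treat backward jumps, using the shortest arc that contains the phases and an invariance principle for hybrid systems. Gao and Wang treat forward jumps \cite{Gao16} and jumps in both directions \cite{Gao17}, using the total deviation $P$ of the phase gaps from their desired value.

A robot, however, needs time to turn, and the next pulse may interrupt it. Anglea and Wang \cite{AW} modeled this effect, and their main result \cite[Theorem~3]{AW} states that the headings still desynchronize. Their argument, the only one we know of, regards an interrupted turn as a jump with a reduced, time-varying coupling strength. It splits the change in $P$ into seven groups of terms, simplifies them separately, and refers to \cite{Gao17} for the sign of the result and for the fact that $P$ does not stall. It then infers that $P$ tends to zero. This inference needs a further estimate, because the reduced strengths can be arbitrarily small (see Remark~\ref{r:decrease}).

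In this paper, we prove the theorem directly, with its original hypotheses and without using any earlier result. A single identity, \eqref{eq:key} below, shows that the controller is an averaging process for suitably shifted headings. It then remains to show that interruptions cannot stop the averaging. If the forward coupling is positive, an early interruption merely renews the order to turn forward. If it is zero, every heading is monotone, and we proceed by induction from a robot that never moves. Both arguments give exponential convergence.

Several ingredients are borrowed. The invariance of the firing order and the truncated response function appear in \cite{Gao17,AW}, and we rederive them. Shifting states by a desired pattern is standard in formation control \cite{OFM}. Deligiannis \emph{et al.} \cite{Deligiannis} wrote a slight modification of the algorithm of \cite{Desync} as a linear consensus iteration with a bias. Shrinking the range of the states by passing a lower bound from agent to agent is a classical consensus argument \cite{BHOT}. What we add is the identity for this controller and the two estimates that handle interruptions.

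Section~\ref{sec:prelim} recalls the oscillator model, and Section~\ref{sec:control} describes the heading controller. Section~\ref{sec:proof} contains the whole proof, followed by remarks on its scope. Section~\ref{sec:conclusion} concludes.

\section{Oscillator Preliminaries}\label{sec:prelim}

Consider $N\ge2$ oscillators with a common natural frequency $\omega_0>0$, and write $d=2\pi/N$. When the phase $\phi_i\in[0,2\pi)$ of oscillator $i$ reaches $2\pi$, the oscillator \emph{fires}: its phase returns to $0$, and all the others immediately receive a pulse. The adjustment requested by a pulse is given by the phase response function of \cite{Gao17},
\begin{equation}\label{eq:F}
F(\phi)=\begin{cases}
l_1(d-\phi), & 0<\phi<d,\\
0, & d\le\phi\le2\pi-d,\\
l_2(2\pi-d-\phi), & 2\pi-d<\phi<2\pi.
\end{cases}
\end{equation}
As in \cite[Eq.~(9)]{AW}, the forward and backward coupling strengths $l_1,l_2\in[0,1)$ are not both zero. We put $F(0)=F(2\pi)=0$ and $l=\max\{l_1,l_2\}\in(0,1)$.

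\section{Pulse-Based Heading Control}\label{sec:control}

Robot $i$ has a heading $\theta_i$ and carries oscillator $i$. The two are linked by
\begin{equation}\label{eq:link}
\phi_i(t)=(\theta_i(t)+\omega_0t)\bmod2\pi .
\end{equation}
Fix any rate bound $\omega_{\max}>0$. The robots are at rest until the first pulse, and then obey the following rule.
\begin{itemize}
\item[(R)] At each pulse, every robot $i$ abandons any unfinished turn and starts to turn through the signed angle $F(\phi_i)$ at speed $\omega_{\max}$. If it completes this turn, it rests until the next pulse.
\end{itemize}
In particular, $|\dot\theta_i|\le\omega_{\max}$, and the sender of a pulse rests until the next pulse. This is the controller of \cite[Section~III and Remark~5]{AW}.

We assume that the initial headings are distinct, and label them so that $2\pi>\theta_1(0)>\dots>\theta_N(0)\ge0$. We treat each heading as a continuous real-valued function and set $\theta_{i+N}=\theta_i-2\pi$ for all $i\in\mathbb Z$. Indices that agree modulo $N$ refer to the same robot. Define the \emph{gaps} and the \emph{offsets} by
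\[
\Delta_i=\theta_i-\theta_{i+1},\qquad y_i=\theta_i+id .
\]
Both have period $N$ in $i$, and
\begin{equation}\label{eq:gap}
\Delta_i=d+y_i-y_{i+1}.
\end{equation}
The headings \emph{desynchronize} if $P=\sum_{i=1}^N|\Delta_i-d|$ tends to zero. By \eqref{eq:gap}, we have $P\le NV$, where
\[
V=\max_i y_i-\min_i y_i .
\]

The time interval from a pulse of robot $k$ to the next pulse in the network is called a \emph{step} of robot $k$.

\section{Desynchronization under the Rate Constraint}\label{sec:proof}

\subsection{Effects of a Single Pulse}

We first check that the robots keep their order.

\begin{lemma}\label{lem:order}
The robots fire one at a time, in the cyclic order $1,2,\dots,N,1,\dots$, at times $t_0<t_1<\cdots$ that tend to infinity. Each step lasts at most $2\pi/\omega_0$, and
\begin{equation}\label{eq:order}
\Delta_i(t)\ge(1-l)\Delta_i(t_n)>0\quad\text{for }t_n\le t\le t_{n+1}.
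\end{equation}
\end{lemma}

\begin{proof}
Robot $1$ fires first, and the gaps are then positive. Suppose that robot $k$ fires at $t_n$ with all gaps positive. For $k-N\le i\le k$, put $p_i=\theta_i(t_n)-\theta_k(t_n)\in[0,2\pi]$. Until the next pulse, \eqref{eq:link} and (R) give
\begin{equation}\label{eq:motion}
\theta_i(t_n+s)=\theta_i(t_n)+\sat_s(F(p_i)),
\end{equation}
where $\sat_s$ truncates to $[-\omega_{\max}s,\omega_{\max}s]$. The slopes of $F$ are at least $-l$, and its only possible jumps, at $0$ and $2\pi$, are upward. Hence $F(p_i)-F(p_{i+1})\ge-l\Delta_i(t_n)$ for $k-N\le i<k$. This bound survives truncation, since $\sat_s$ is nondecreasing and $1$-Lipschitz. That proves \eqref{eq:order}.

The phases therefore keep their strict order. The smallest is $\phi_k=\omega_0s$, so none runs backward through $0$. The largest, that of robot $k+1$, reaches $2\pi$ first, and does so within time $2\pi/\omega_0$. This completes the induction. Finally, two pulses of the same robot are at least $2\pi/(\omega_0+\omega_{\max})$ apart, so $t_n\to\infty$.
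\end{proof}

The next lemma shows that the controller averages the offsets.

\begin{lemma}\label{lem:average}
During a step of robot $k$, the offset $y_k$ is constant. Every other offset moves monotonically toward $y_k$, if at all, and covers at most the fraction $l$ of its distance from $y_k$. Consequently, $\max_iy_i$ never increases and $\min_iy_i$ never decreases.
\end{lemma}

\begin{proof}
Let $i=k-j$ with $1\le j\le N-1$. When robot $k$ fires, $\phi_i=\theta_i-\theta_k$, so
\begin{equation}\label{eq:key}
y_k-y_i=jd-\phi_i .
\end{equation}
Since $d\le jd\le2\pi-d$, formula \eqref{eq:F} places $F(\phi_i)$ between $0$ and $l(jd-\phi_i)=l(y_k-y_i)$.
\end{proof}

\subsection{Analysis with Forward Coupling}

When $l_1>0$, each pulse has a definite effect on the robot just ahead of the sender, however soon other pulses follow.

\begin{proposition}\label{prop:forward}
Let $l_1>0$, and put $\Omega=\omega_0+\omega_{\max}$ and $a=l_1\omega_{\max}/\Omega\in(0,1)$. Then, for every $n$,
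\begin{equation}\label{eq:contract}
V(t_{n+N^2})\le\bigl(1-a^{N-1}(1-l)^{N^2}\bigr)V(t_n).
\end{equation}
\end{proposition}

\begin{proof}
For $t\ge t_n$, let $u_i(t)=y_i(t)-\min_jy_j(t_n)$. By Lemma~\ref{lem:average}, we have $0\le u_i\le V(t_n)$, and
\begin{itemize}
\item[(i)] over any step or part of a step, each $u_i$ keeps at least the fraction $1-l$ of its value.
\end{itemize}
We claim that, in addition,
\begin{itemize}
\item[(ii)] if robot $k$ fires at $t\ge t_n$, then $u_{k-1}\ge a\,u_k(t)$ at some time between $t$ and the next pulse of robot $k-1$.
\end{itemize}
Let $\varepsilon=u_k(t)-u_{k-1}(t)$, which equals $d-\phi_{k-1}(t)$ by \eqref{eq:key}. If $\varepsilon\le0$, the time $t$ itself works. Otherwise, put $T=l_1\varepsilon/\Omega$. For $0\le s\le T$,
\[
d-\phi_{k-1}(t+s)\ge\varepsilon-\Omega s>0 .
\]
Thus robot $k-1$ does not fire in $[t,t+T]$. Moreover, any pulse at such a time $t+s$, including the one at $t$, orders it to turn forward for a duration of at least $l_1(\varepsilon-\Omega s)/\Omega\ge T-s$. So it turns forward at full speed throughout $[t,t+T]$ and gains $\omega_{\max}T=a\varepsilon$. This gives
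\[
u_{k-1}(t+T)=(1-a)u_{k-1}(t)+a\,u_k(t),
\]
which proves (ii).

Now choose $k$ with $u_k(t_n)=V(t_n)$. Robot $k$ fires at $t_{n+m_0}$ for some $0\le m_0<N$, and robot $k-j$ fires at $t_{n+m_j}$, where $m_j=m_0+j(N-1)$. By (i), (ii), and induction on $j$,
\[
u_{k-j}(t_{n+m})\ge a^j(1-l)^mV(t_n)\quad\text{for all }m\ge m_j .
\]
Since $m_{N-1}\le N^2$, every $u_i(t_{n+N^2})$ lies between $a^{N-1}(1-l)^{N^2}V(t_n)$ and $V(t_n)$.
\end{proof}

\subsection{Analysis without Forward Coupling}

When $l_1=0$, the headings converge by monotonicity. The main task is to prevent two of them from merging in the limit.

\begin{proposition}\label{prop:backward}
Let $l_1=0$, so that $l=l_2$. For each $q\in(1-l,1)$, we have $V(t_{nN})=O(q^n)$, where the implied constant may depend on the initial headings.
\end{proposition}

\begin{proof}
Put $\rho=\omega_{\max}/\omega_0$. Decreasing $q$ if necessary, we may assume that
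\begin{equation}\label{eq:q}
1-l<q<(1-l)(1+\rho).
\end{equation}
No robot turns forward, so all offsets are nonincreasing. By Lemma~\ref{lem:average}, a robot with the least initial offset never moves. Thus the functions $u_i=y_i-\min_jy_j(0)$ are nonnegative and nonincreasing, and one of them is identically zero. Call $[t_{nN},t_{(n+1)N}]$ \emph{round} $n$, and write $u_i[n]$ and $\Delta_i[n]$ for the values at its start. By induction around the circle, it suffices to assume $u_k[n]=O(q^n)$ and prove $u_{k+1}[n]=O(q^n)$.

Let $g_n$ be the value of $\Delta_k$ at the start of the step of robot $k$ in round $n$. Robot $k+1$ then has phase $2\pi-g_n$, and no phase runs faster than $\omega_0$, so this step lasts at least $g_n/\omega_0$. During it, robot $k$ rests and robot $k+1$ turns backward through an angle
\begin{equation}\label{eq:back}
b_n\ge\min\{l(d-g_n),\ \rho g_n\}.
\end{equation}
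Since the offsets converge, $b_n\to0$ and $\Delta_k$ has a limit $g\ge0$.

Suppose that $g=0$. By \eqref{eq:gap}, $u_{k+1}$ decreases to $d$, and so
\begin{equation}\label{eq:small}
\Delta_k[n]\le u_k[n]=O(q^n).
\end{equation}
On the other hand, for large $n$, the step of robot $k$ multiplies $\Delta_k$ by at least $1+\rho$, by \eqref{eq:back}. This gap can shrink only when robot $k$ turns. When robot $k+j$ fires, with $1\le j\le N-2$, identity \eqref{eq:key} gives
\[
\phi_k=jd+u_k-u_{k+j}\le2\pi-2d+u_k ,
\]
so robot $k$ does not turn in that step once $u_k\le d$. Only one step of the round remains, and in it $\Delta_k$ keeps at least the fraction $1-l$ of its value, by \eqref{eq:order}. Hence, for all large $n$,
\[
\Delta_k[n+1]\ge(1-l)(1+\rho)\Delta_k[n]>0 .
\]
In view of \eqref{eq:q}, this contradicts \eqref{eq:small}.

Therefore $g>0$, and $b_n<\rho g_n$ for large $n$. Then \eqref{eq:back} gives $b_n\ge l(d-g_n)$, where $d-g_n$ is the value of $u_{k+1}-u_k$ at the start of the step. Since $u_k$ and $u_{k+1}$ are nonincreasing, it follows that
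\[
u_{k+1}[n+1]\le(1-l)\,u_{k+1}[n]+l\,u_k[n]
\]
for large $n$. As $1-l<q$ and $u_k[n]=O(q^n)$, iterating this inequality yields $u_{k+1}[n]=O(q^n)$.
\end{proof}

\subsection{Desynchronization of the Headings}

We now obtain \cite[Theorem~3]{AW}, together with a rate of convergence.

\begin{theorem}\label{thm:main}
Consider $N\ge2$ robots in an all-to-all network with distinct initial headings and arbitrary common values $\omega_0,\omega_{\max}>0$. Let them follow \eqref{eq:link} and rule \textup{(R)} with the response function \eqref{eq:F}, where $l_1,l_2\in[0,1)$ are not both zero. Then the headings desynchronize. Moreover, for each such trajectory there are $c\in\mathbb R$ and $C,\lambda>0$ such that
\[
\Bigl|\theta_i(t)-\Bigl(c-\frac{2\pi i}{N}\Bigr)\Bigr|\le Ce^{-\lambda t}
\]
for all $t\ge0$ and all $i$, with the labeling of Section~\ref{sec:control}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:average}, the intervals $[\min_iy_i(t),\max_iy_i(t)]$ are nested, so they have a common point $c$. By Proposition~\ref{prop:forward} or~\ref{prop:backward}, their length $V$ decays geometrically in the number of steps. Each step lasts at most $2\pi/\omega_0$, so $V$ decays exponentially in time. Both conclusions follow from $|y_i-c|\le V$ and $P\le NV$.
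\end{proof}

The remarks below are not needed for the proof.

\begin{remark}\label{r:cases}
The two cases behave differently. If $l_1=0$ and $\rho=\omega_{\max}/\omega_0<1$, no contraction such as \eqref{eq:contract} holds uniformly in the initial headings. Indeed, $F$ is then nonincreasing on $[0,2\pi)$, so by \eqref{eq:motion} the gap $\Delta_k$ can grow only in a step of robot $k$. If that step lasts time $s$, the new gap is $\omega_0s\le\Delta_k+\omega_{\max}s$, and so it is at most $\Delta_k/(1-\rho)$. A sufficiently small initial gap therefore keeps $V\ge d/2$ for any prescribed number of rounds.
\end{remark}

\begin{remark}\label{r:decrease}
A strict decrease of $P$ in every round does not by itself imply desynchronization. Take $N=2$ with instantaneous jumps, no backward coupling, and forward strength $2^{-n}$ at the $n$th pulse, $n\ge1$. Every second pulse multiplies $P$ by the corresponding factor $1-2^{-n}$, and the others leave it unchanged, so a positive $P$ has a positive limit. The auxiliary statement on general time-varying strengths \cite[Theorem~2]{AW} thus needs an additional hypothesis. Our proof does not pass through that statement.
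\end{remark}

\begin{remark}\label{r:variant}
An optional variant of the controller is suggested in \cite[Remark~6]{AW}: a robot that receives a pulse at a phase in $[d,2\pi-d]$ may finish an earlier forward turn. Theorem~\ref{thm:main} does not extend to this variant. Take $N=4$ and $l_1=l_2=1/2$, measure angles in units of $\pi/2$, and let $\omega_0=1$ and $\omega_{\max}=0.1$. Start from the headings $(3.9,1.4,0.25,0.105)$. Robot $1$ fires at time $0.1$. Robot $2$ fires at time $2.6$, when robots $3$ and $4$ have phases $3.1$ and $2.955$. Robot $3$ then turns back by $0.05$. If robot $4$ continues its forward turn, both fire at time $3.55$, and their headings coincide from then on.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

We have proved the desynchronization theorem of Anglea and Wang by viewing their controller as an averaging process for heading offsets. The proof covers every positive rate bound and every admissible pair of coupling strengths, and it shows that the headings themselves converge exponentially fast. It relies on identical robots, distinct initial headings, and all-to-all pulses without delay or loss. We have not tried to optimize the constant in \eqref{eq:contract}, and its best dependence on $N$ is a natural question for further work.

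\end{document}
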